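\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\clip}{\operatorname{clip}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
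\renewcommand{\thelemma}{S.\arabic{lemma}}

\title{Target-Aware Nonparametric Regression on a Random Finite Population:
A Phase Transition at Smoothness Equal to Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Gaussian linear regression, known target marginals improve only the constant in the error. We show that in nonparametric regression they can change the rate, and we determine by how much. The regression function is $s$-H\"older on $[0,1]^d$. The target is a population of $N$ units drawn from a density bounded above and below, and its covariate and response marginals are known exactly. There are also $n$ labeled source observations, with design density bounded above and below. With high probability over the population, the minimax sup-norm error is
\[
\min\bigl\{n^{-s/(2s+d)},\;N^{-(s-d)/d}\bigr\},
\]
up to a logarithm in $n$ and an arbitrarily small power of $N$. For $s<d$, the marginals do not improve the worst-case exponent. For $s>d$, they recover the regression function with no labeled pair and no shape constraint, whereas order-preserving post hoc calibration keeps the source-only exponent. We also treat the case where the response marginal is an unordered list of noisy responses. For $s>d$, a known smooth sampling density and any fixed regression function, a polynomial-time estimator converges at a polynomial rate when the noise level is at most $N^{-\alpha}$ with $\alpha>s/(2s^2-d)$. Some polynomial decay of the noise is necessary.
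\end{abstract}

\section{Introduction}

A regression model is often deployed on a population about which much is already known. A register or a simulation grid lists the covariates of every unit, and a separate source gives the distribution of the response. What is missing is the pairing between the two. Labeled pairs, if there are any, come from a different population.

\citet{hou2026} asked how much these two target marginals are worth. For a linear model with Gaussian marginals, they found that the marginals save about one degree of freedom in the slope. They also found that, at high signal-to-noise ratio, rescaling the least squares predictions does almost as well as training with a Wasserstein penalty. They expected this near-optimality of post hoc calibration to persist in nonlinear models, where it is used in practice \citep{hou2025}.

This paper studies the question for nonparametric regression. At first sight the marginals should be of little use. The response marginal is a law on the line, and the unknown is a function of $d$ variables. If the target covariate is uniform on a cube, any measure-preserving rearrangement of the regression function has the same marginal. For this reason, the nonparametric theory of regression from unpaired data has relied on monotonicity.

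A finite population, however, is not exactly uniform. Its units are irregularly placed, the irregularities are known, and the regression function carries them into the response marginal. We show that they reveal the function once its smoothness $s$ exceeds the dimension $d$, and that below this threshold the function can conceal them. The threshold is the one in Sard's theorem on critical values, and the proofs reflect this.

The paper makes four \textbf{contributions}. Each concerns an $s$-H\"older function and a population of $N$ units drawn from a density on $[0,1]^d$ that is bounded above and below.
\begin{enumerate}
\item For $s>d$, we bound the sup-norm distance between two functions by the Wasserstein distance between their noiseless response marginals, plus a vanishing term (Theorem~\ref{thm:inverse}). With high probability the bound holds for all pairs of functions at once.
\item We determine the minimax exponent with exactly known marginals and $n$ source labels, for every $s$ and $d$ (Theorem~\ref{thm:minimax}). If the values of the function were paired with the units, the error would be of order $N^{-s/d}$ up to logarithms \citep{bauer2017}. Without the pairing or any labels, the exponent is $(s-d)_+/d$. Losing the pairing costs exactly $d$ derivatives.
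\item We show that order-preserving calibration of a source-trained predictor cannot improve the source-only exponent (Proposition~\ref{prop:cali}). For $s>d$ and a large enough population, it is polynomially worse than training with a Wasserstein penalty.
\item For $s>d$, a known smooth sampling density and a fixed function, we give a polynomial-time estimator that works from noisy unpaired responses (Theorem~\ref{thm:noisy}). The noise must be polynomially small (Proposition~\ref{prop:noise}), but it may be much larger than the spacing $1/N$ of the responses.
\end{enumerate}

\section{Related Work}

{\bf Target marginals and covariate shift.}
The information model and the idea of a hybrid loss with a Wasserstein penalty come from \citet{hou2026}. \citet{hou2025} calibrate general predictors to a known response law. Minimax rates for nonparametric covariate shift without response information depend on the overlap between source and target \citep{kpotufe2021,zamolodtchikov2026}. The part of our rate that comes from the marginals needs no overlap.

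{\bf Linear regression from unpaired data.}
\citet{azadkia2024} and \citet{balabdaoui2025} study estimation and identifiability from the two marginal laws, and \citet{balabdaoui2026} add a small paired sample. When covariates and responses belong to the same units, the problem is known as shuffled regression or unlabeled sensing. \citet{unnikrishnan2018} show that $2m$ generic unlabeled linear measurements determine every vector in $\R^m$, and \citet{pananjady2018} find the noise level at which the pairing can be recovered. Theorem~\ref{thm:inverse} can be read as a stable nonparametric counterpart of the first of these results. \citet{chen2026} study learning when the hidden pairing is restricted by a graph of candidates.

{\bf Nonparametric regression from unpaired data.}
\citet{rigollet2019} and \citet{balabdaoui2021} treat monotone functions of one variable. \citet{slawski2022} treat gradients of convex functions, with a $d$-dimensional response. In these works the shape constraint identifies the function. We are not aware of an earlier rate for a scalar response under a smoothness assumption alone.

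{\bf Broken samples.}
Two unpaired lists from the same units have correlated sampling fluctuations. This observation underlies the broken-sample problem \citep{degroot1971,bai2005}. \citet{gong2026} use it to detect a hidden linear dependence, and show that in fixed dimension strong detection is possible exactly when the noise tends to zero. Our polynomial-time estimator applies the same principle locally, in order to estimate a function.

{\bf Critical values.}
A sufficiently smooth function on $\R^d$ has a null set of critical values \citep{sard1942}, and \citet{whitney1935} showed that this fails with fewer than $d$ derivatives. Our lower bound uses nested cubes in the manner of Whitney's example. Our analysis of large noise uses the quantitative Sard theorem of \citet{yomdin1983}.

\section{Methods}

We describe the model and the source-only baseline, and then analyze three target-aware estimators. All proofs are in the Supplement.

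\subsection{Setup and notation}

Let $\Omega=[0,1]^d$, $s>0$ and $k=\lceil s\rceil-1$. The norm $\|f\|_{C^s}$ is the largest of the sup norms of the partial derivatives of order at most $k$ and the $(s-k)$-H\"older constants of those of order $k$. Put $\cH=\{f:\Omega\to\R:\|f\|_{C^s}\le1\}$ and fix $\Lambda\ge1$.

\begin{assumption}\label{as:model}
Under both source and target, $Y=f(X)+\varepsilon$, where $f\in\cH$ and $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of $X$.
\end{assumption}

\begin{assumption}\label{as:source}
There are $n\ge0$ i.i.d.\ labeled source pairs, independent of the target population. Their covariate density on $\Omega$ takes values in $[1/\Lambda,\Lambda]$.
\end{assumption}

\begin{assumption}\label{as:pop}
The target population $x_1,\dots,x_N$ is drawn i.i.d.\ from a density $q$ on $\Omega$ with values in $[1/\Lambda,\Lambda]$. The target covariate law is $Q=N^{-1}\sum_j\delta_{x_j}$.
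\end{assumption}

\begin{assumption}\label{as:known}
Both target marginals are known: the law $Q$, and the law of $Y$ when $X\sim Q$.
\end{assumption}

Write $\mu_f=N^{-1}\sum_j\delta_{f(x_j)}$, and let $W_1$ be the Wasserstein distance of order one. We write $|\cdot|$ for Lebesgue measure and $\#$ for cardinality. The positive constants $c,C,N_0$ may change from line to line. They depend only on $s,d,\Lambda$ and the fixed parameters in the statement concerned.

\begin{remark}\label{rem:exact}
The response marginal is $\mu_f*\mathcal N(0,\sigma^2)$. It determines $\sigma$ and $\mu_f$, because the characteristic function of a finitely supported law does not tend to zero. So Assumption~\ref{as:known} amounts to knowing the unordered list of noiseless values $f(x_j)$. Section~\ref{sec:noisy} replaces it by an unordered list of noisy responses.
\end{remark}

\subsection{Source-only baseline}

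Let $r_n=(n+1)^{-s/(2s+d)}$. For fixed $\sigma$, a local polynomial estimator $\tilde f$ built from the source sample satisfies
\begin{equation}\label{eq:stone}
\sup_{f\in\cH}\Prob_f\bigl(\|\tilde f-f\|_\infty>Cr_n\log(n+2)\bigr)\le\tfrac14 ,
\end{equation}
and the exponent is optimal \citep{stone1982}. We truncate $\tilde f$ to $[-1,1]$.

\subsection{Hybrid-loss estimator}

The following inequality is the basis of the upper bound.

\begin{theorem}\label{thm:inverse}
Let $s>d$, $\gamma>0$ and $N\ge N_0$. Under Assumption~\ref{as:pop}, with probability at least $1-1/N$,
\[
\|f-g\|_\infty\le N^{\gamma}\Bigl(N\,W_1(\mu_f,\mu_g)+N^{1-s/d}\Bigr)
\qquad\text{for all }f,g\in\cH .
\]
\end{theorem}

Define the hybrid estimator by
\[
\hat f^{\mathrm H}\in\arg\min_{g\in\cH}\Bigl\{\|g-\tilde f\|_\infty+\omega\,W_1(\mu_g,\mu_f)\Bigr\},
\qquad \omega\ge N^{s/d}.
\]
A minimizer exists because $\cH$ is compact in the sup norm.

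\begin{corollary}\label{cor:hybrid}
Under Assumptions~\ref{as:model}--\ref{as:known} with $s>d$, on the event of Theorem~\ref{thm:inverse},
\[
\|\hat f^{\mathrm H}-f\|_\infty\le\min\bigl\{2\|\tilde f-f\|_\infty,\;3N^{1-s/d+\gamma}\bigr\}.
\]
\end{corollary}

The second term does not involve the source sample. It is valid for $n=0$ and for an arbitrary source distribution.

\subsection{Minimax rate}

For a given population, define the minimax error
\[
R_n(Q)=\inf\Bigl\{\delta>0:\ \inf_{\hat f}\ \sup_{f\in\cH}\Prob_f\bigl(\|\hat f-f\|_\infty>\delta\bigr)\le\tfrac14\Bigr\}.
\]
Here $\hat f$ may use the source sample and both marginals. The probability is over the source sample, and the supremum is taken with $Q$ fixed.

\begin{theorem}\label{thm:minimax}
Fix $s>0$, $d\ge1$, $\sigma>0$ and $\gamma>0$, and let $N\ge N_0$. Under Assumptions~\ref{as:model}--\ref{as:known}, with probability at least $1-3/N$ over the population, for all $n\ge0$,
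\[
c\min\Bigl\{r_n,\;\frac{N^{1-s/d}}{(\log N)^{C}}\Bigr\}
\ \le\ R_n(Q)\ \le\
C\min\Bigl\{r_n\log(n+2),\;N^{1-s/d+\gamma}\Bigr\}.
\]
For $n=0$, the lower bound also holds when the sup norm is replaced by the prediction norm $\|\cdot\|_{L^2(Q)}$.
\end{theorem}

\begin{remark}
The exponent has a simple reading. Neighboring units are about $N^{-1/d}$ apart, so a function in $\cH$ can adjust its value at a typical unit by about $N^{-s/d}$ without affecting the others. Laid end to end, $N$ such adjustments span a range of length $N^{1-s/d}$. Within a range of that length, the function can erase the traces that the population leaves in the marginal. For $s<d$ this covers a range of constant length. Theorem~\ref{thm:inverse} shows that, up to a factor $N^\gamma$, nothing larger can be concealed.
\end{remark}

\subsection{Two-stage calibration estimator}

A two-stage estimator has the form $\varphi\circ\hat g$. The predictor $\hat g$ is trained without the response marginal, and $\varphi$ is a nondecreasing map chosen afterwards. This class contains the rescaling of \citet{hou2026} and quantile mapping. The next bound allows $\varphi$ to be chosen with full knowledge of $f$.

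\begin{proposition}\label{prop:cali}
Fix $\sigma>0$. Under Assumptions~\ref{as:model} and \ref{as:source}, for every population and every predictor $\hat g$ computed from the source sample and $Q$,
\[
\sup_{f\in\cH}\Prob_f\Bigl(\inf_{\varphi\text{ nondecreasing}}\|\varphi\circ\hat g-f\|_\infty\ge c\,r_n\Bigr)\ge\tfrac38 .
\]
\end{proposition}

For example, take $d=2$, $s=4$ and $N=n$. Calibration has worst-case error of order at least $n^{-2/5}$, while the hybrid estimator has error $O(n^{-1+\gamma})$.

\subsection{Correlation estimator for noisy responses}\label{sec:noisy}

We now use no source labels and weaken the knowledge of the response marginal.

\begin{assumption}\label{as:noisy}
We observe $x_1,\dots,x_N$ and the unordered list of responses $y_j=f(x_j)+\varepsilon_j$, where the $\varepsilon_j$ are i.i.d.\ $\mathcal N(0,\sigma^2)$ and independent of the population. The density $q$ is known and $\|q\|_{C^s}\le\Lambda$.
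\end{assumption}

Suppose that $\sigma\le N^{-\alpha}$ for a known $\alpha>0$. Fix a smooth $\psi$ supported in $(0,1)$, with $\|\psi\|_\infty=1$ and $\int t^i\psi(t)\,dt=0$ for $0\le i\le k$. Fix an integer $L$ such that $|\psi|\ge1/2$ on a closed interval of length $1/L$. Let $A$ be a sufficiently large constant. Let $\ell$ be the smallest reciprocal of an integer with $\ell^s\ge N^{-\alpha}$ and $N\ell^d\ge4A^2\log N$, and put
\[
M=N\ell^d,\qquad \eta=A\ell^s,\qquad \tau=A^{-1}\sqrt{M/\log N},\qquad c_0=1/(64L\Lambda).
\]
Divide $\Omega$ into closed cubes of side $\ell$, called cells. For a cell $B$ with center $z_B$, let $\cP_B$ consist of the polynomials in $x-z_B$ of degree at most $k$ whose coefficients are multiples of $\ell^s$ in $[-2,2]$.

\emph{Stage 1.} For each offset $u\in\{0,1/L,\dots,(L-1)/L\}$ and $b\in\mathbb Z$, let $\psi_b(y)=\psi(y/\eta-u-b)$. Record the fine fluctuations of the responses in
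\[
S_b=\sum_j\psi_b(y_j),\qquad \Psi_u(y)=\sum_b\clip(S_b)\,\psi_b(y),
\]
where $\clip$ is truncation to $[-\tau,\tau]$.

\emph{Stage 2.} For each cell $B$ and $p\in\cP_B$, compute
\[
T(B,p,u)=\sum_{x_j\in B}\Psi_u(p(x_j))-N\int_B\Psi_u(p(x))\,q(x)\,dx .
\]
Accept $B$ if $T(B,p,u)\ge2c_0M$ for some $p$ and $u$. Set $\hat f^{\mathrm C}=p$ on $B$ for one such $p$, breaking ties arbitrarily.

\emph{Stage 3.} At any other point, copy the value of $\hat f^{\mathrm C}$ from a nearest point of the accepted cells. If no cell is accepted, return the mean response.

\begin{theorem}\label{thm:noisy}
Let $s>d$, $\alpha>s/(2s^2-d)$, $0\le\sigma\le N^{-\alpha}$ and $N\ge N_0$. Under Assumptions~\ref{as:pop} and \ref{as:noisy}, for each fixed $f\in\cH$, with probability at least $1-1/N$ over the population and the noise,
\[
\|\hat f^{\mathrm C}-f\|_\infty\le
\begin{cases}
C\,N^{1-s/d}(\log N)^{s/d}, & \alpha\ge s/d,\\
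N^{-c}, & \alpha<s/d .
\end{cases}
\]
\end{theorem}

The threshold $s/(2s^2-d)$ is smaller than $1/(2s-1)$. Thus any given polynomial signal-to-noise ratio is enough when $f$ is sufficiently smooth. A threshold of order $1/s$ cannot be avoided.

\begin{proposition}\label{prop:noise}
Let $s>d$, $q\equiv1$ and $\sigma\ge N^{-\alpha}$ with $0\le\alpha<1/(4s+6)$. Under Assumptions~\ref{as:pop} and \ref{as:noisy}, every sequence of estimators satisfies
\[
\liminf_{N\to\infty}\ \sup_{f\in\cH}\Prob_f\bigl(\|\hat f-f\|_\infty\ge\tfrac1{10}\bigr)\ge\tfrac12 ,
\]
where the probability is over the population and the noise.
\end{proposition}

\smallskip
\textbf{Computational complexity of estimators.}
For fixed $s$ and $d$, there are polynomially many triples $(B,p,u)$. The integrands in Stage~2 have polynomially bounded Lipschitz constants. A grid of polynomial size therefore gives $T$ within $c_0M/2$, which is all that the proof needs. We do not know an efficient way to minimize the hybrid loss. Table~\ref{tab:summary} compares the estimators.

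\begin{table}[h]
\centering
\caption{Sup-norm errors for $s>d$ with exactly known marginals, omitting logarithms and $N^\gamma$.}
\label{tab:summary}
\begin{tabular}{llll}
\toprule
Estimator & Error & Guarantee & Computation\\
\midrule
Source only & $r_n$ & worst case & local regression\\
Two-stage & at least $r_n$ & worst case & baseline and recalibration\\
Hybrid & $\min\{r_n,N^{1-s/d}\}$ & worst case given $Q$ & nonconvex optimization\\
Correlation & at most $N^{1-s/d}$ & each fixed $f$, smooth known $q$ & polynomial in $N$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

For a random finite population, the worst-case value of exactly known marginals changes at $s=d$. Below this threshold, they leave the exponent of source-only regression unchanged. Above it, they can replace labels entirely. In that regime the conclusion of the linear theory does not carry over. Calibration preserves the order of the predictions, and the marginals contain the information needed to correct that order.

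The results have several limits. They use the covariates and responses of the same units, so they do not apply to a response histogram taken from an independent sample. They also depend on fine detail in the marginal: by Proposition~\ref{prop:noise}, one response per unit at a fixed noise level does not give consistency without labels. The running time of the correlation estimator has an exponent that grows with $s$ and $d$, and we have not tested it numerically.

Three gaps remain. First, the factor $N^\gamma$ may be removable, and at $s=d$ our bounds do not decide whether $R_0(Q)$ decays logarithmically. Second, we have located the critical noise exponent only between $1/(4s+6)$ and $s/(2s^2-d)$. Third, the functions in the lower bound of Theorem~\ref{thm:minimax} depend on the population. We do not prove that $N^{1-s/d}$ is optimal when $f$ must be fixed before the population is drawn, as it is in Theorem~\ref{thm:noisy}.

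\begin{thebibliography}{99}
\small
\bibitem[Azadkia and Balabdaoui(2024)]{azadkia2024}
M.~Azadkia and F.~Balabdaoui. Linear regression with unmatched data: a deconvolution perspective. \emph{J. Mach. Learn. Res.}, 25(197), 2024.
\bibitem[Bai and Hsing(2005)]{bai2005}
Z.~Bai and T.~Hsing. The broken sample problem. \emph{Probab. Theory Related Fields}, 131, 2005.
\bibitem[Balabdaoui and Chen(2026)]{balabdaoui2026}
F.~Balabdaoui and J.~Chen. Semi-supervised learning in unmatched linear regression using an empirical likelihood approach. arXiv:2601.19649, 2026.
\bibitem[Balabdaoui et~al.(2021)]{balabdaoui2021}
F.~Balabdaoui, C.~R. Doss, and C.~Durot. Unlinked monotone regression. \emph{J. Mach. Learn. Res.}, 22(172), 2021.
\bibitem[Balabdaoui et~al.(2025)]{balabdaoui2025}
F.~Balabdaoui, M.~Slawski, and J.~Steffani. Identifiability in unlinked linear regression: some results and open problems. arXiv:2507.14986, 2025.
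\bibitem[Bauer et~al.(2017)]{bauer2017}
B.~Bauer, L.~Devroye, M.~Kohler, A.~Krzy\.zak, and H.~Walk. Nonparametric estimation of a function from noiseless observations at random points. \emph{J. Multivariate Anal.}, 160, 2017.
\bibitem[Brudnyi and Ganzburg(1973)]{brudnyi1973}
Yu.~A. Brudnyi and M.~I. Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izv.}, 7, 1973.
\bibitem[Chen et~al.(2026)]{chen2026}
A.~Chen, C.~Gentile, H.~Kaplan, and T.~Koren. Supervised learning with hidden correspondences. arXiv:2612.02241, 2026.
\bibitem[DeGroot et~al.(1971)]{degroot1971}
M.~H. DeGroot, P.~I. Feder, and P.~K. Goel. Matchmaking. \emph{Ann. Math. Statist.}, 42, 1971.
\bibitem[Gong et~al.(2026)]{gong2026}
S.~Gong, Y.~Wu, and J.~Xu. The broken-sample problem revisited II: detecting hidden linear dependencies. arXiv:2611.29186, 2026.
\bibitem[Hou and Zheng(2026)]{hou2026}
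Z.~Hou and T.~Zheng. Target-aware linear regression under distribution shift. arXiv:2606.22775, 2026.
\bibitem[Hou et~al.(2025)]{hou2025}
Z.~Hou, J.~Sun, S.~Venkatasubramanian, P.~Jin, S.~Li, and T.~Zheng. Calibrating geophysical predictions under constrained probabilistic distributions. arXiv:2512.03081, 2025.
\bibitem[Kpotufe and Martinet(2021)]{kpotufe2021}
S.~Kpotufe and G.~Martinet. Marginal singularity and the benefits of labels in covariate-shift. \emph{Ann. Statist.}, 49, 2021.
\bibitem[Last and Penrose(2017)]{last2017}
G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem[Pananjady et~al.(2018)]{pananjady2018}
A.~Pananjady, M.~J. Wainwright, and T.~A. Courtade. Linear regression with shuffled data: statistical and computational limits of permutation recovery. \emph{IEEE Trans. Inform. Theory}, 64, 2018.
\bibitem[Rigollet and Weed(2019)]{rigollet2019}
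P.~Rigollet and J.~Weed. Uncoupled isotonic regression via minimum Wasserstein deconvolution. \emph{Inf. Inference}, 8, 2019.
\bibitem[Sard(1942)]{sard1942}
A.~Sard. The measure of the critical values of differentiable maps. \emph{Bull. Amer. Math. Soc.}, 48, 1942.
\bibitem[Slawski and Sen(2022)]{slawski2022}
M.~Slawski and B.~Sen. Permuted and unlinked monotone regression in $\R^d$: an approach based on mixture modeling and optimal transport. arXiv:2201.03528, 2022.
\bibitem[Stone(1982)]{stone1982}
C.~J. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.}, 10, 1982.
\bibitem[Unnikrishnan et~al.(2018)]{unnikrishnan2018}
J.~Unnikrishnan, S.~Haghighatshoar, and M.~Vetterli. Unlabeled sensing with random linear measurements. \emph{IEEE Trans. Inform. Theory}, 64, 2018.
\bibitem[Whitney(1935)]{whitney1935}
H.~Whitney. A function not constant on a connected set of critical points. \emph{Duke Math. J.}, 1, 1935.
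\bibitem[Yomdin(1983)]{yomdin1983}
Y.~Yomdin. The geometry of critical and near-critical values of differentiable mappings. \emph{Math. Ann.}, 264, 1983.
\bibitem[Yomdin and Comte(2004)]{yomdin2004}
Y.~Yomdin and G.~Comte. \emph{Tame Geometry with Application in Smooth Analysis}. Lecture Notes in Mathematics 1834, Springer, 2004.
\bibitem[Zamolodtchikov(2026)]{zamolodtchikov2026}
P.~Zamolodtchikov. A minimax theory of nonparametric regression under covariate shift. arXiv:2603.05897, 2026.
\end{thebibliography}

\newpage
\begin{center}\Large\bfseries Supplement\end{center}
\appendix
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{equation}{0}

\section{Auxiliary Results}

Throughout, $N$ is sufficiently large. In this section $s>1$, so $k\ge1$.

\subsection{Polynomials on cells}

For any side length $\ell$ with $N\ell^d\ge1$, define the cells and the sets $\cP_B$ as in Section~\ref{sec:noisy}. Almost surely no unit lies on the boundary of a cell. We have $\#\cP_B\le N^C$. By Taylor's theorem, every $f\in\cH$ has an \emph{approximant} $p\in\cP_B$ with $\sup_B|f-p|\le C\ell^s$.

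We use the Remez inequality \citep{brudnyi1973} in the following form. If $p\ne0$ has degree at most $k$ and $B$ is a cube, then
\begin{equation}\label{eq:remez}
\bigl|\{x\in B:|p(x)|\le t\,\textstyle\sup_B|p|\}\bigr|\le Ct^{1/k}|B|,\qquad t>0 .
\end{equation}

\begin{lemma}\label{lem:range}
Let $U\subset\R$ be a Borel set. Consider finitely many pairs $(B,p)$, each consisting of a cube and a polynomial of degree at most $k$ with $|\{x\in B:p(x)\in U\}|\ge|B|/2$. Then the union of the intervals $p(B)$ has measure at most $C|U|$.
\end{lemma}

\begin{proof}
We first show that $|U\cap p(B)|\ge c|p(B)|$ for each pair. Rescale $B$ to the unit cube, and assume $w=|p(B)|>0$. Some partial derivative satisfies $\sup_B|\partial_ip|\ge w/d$. By \eqref{eq:remez}, $|\partial_ip|\ge cw$ outside a set of volume $1/4$. By Fubini's theorem, some line in direction $i$ contains a subset of $B$ of length at least $1/4$ on which $p\in U$ and $|\partial_ip|\ge cw$. On this line $p$ is at most $k$-to-one, so the image of the subset has measure at least $cw/(4k)$.

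A finite family of intervals has a subfamily with the same union that covers no point more than twice. Summing over this subfamily proves the lemma.
\end{proof}

\subsection{Poisson populations}

A Poisson process with intensity $Nq$, conditioned to have $N$ points, has the law of the population. The conditioning event has probability at least $1/(e\sqrt N)$. So we may prove a probability bound for the Poisson process and transfer it at the cost of a factor $e\sqrt N$. The same holds for the marked points $(x_j,y_j)$.

\begin{lemma}\label{lem:graph}
Consider a directed multigraph on a finite vertex set whose edge multiplicities are independent Poisson variables. Let $d_b$ be the expected number of edges at $b$ that are not loops, and let $\beta=\sum_b\min(d_b,1)$. With probability at least $1-e^{-c\beta}$, at least $c\beta$ vertices have out-degree different from in-degree.
\end{lemma}

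\begin{proof}
Split the vertices into two sets so as to maximize the expected number of crossing edges. At each vertex $b$ the expected number of crossing edges is at least $d_b/2$, since otherwise moving $b$ would improve the split. Choose a side $V$ with $\sum_{b\in V}\min(d_b,1)\ge\beta/2$, and condition on the edges with both ends in $V$.

The differences between out-degree and in-degree at the vertices of $V$ are now independent. Each is a constant plus a difference of two independent Poisson variables, one of which has mean at least $d_b/4$. A Poisson variable of mean $\lambda$ takes no single value with probability greater than $1-c\min(\lambda,1)$. So the difference at $b$ is nonzero with probability at least $c\min(d_b,1)$. Chernoff's bound completes the proof.
\end{proof}

\subsection{Regular levels}

We use the quantitative Sard theorem (\citealp{yomdin1983}; see also \citealp[Chapter~9]{yomdin2004}) in the following form. If $\|f\|_{C^s}\le1$ on $[0,1]^m$ and $0<\rho<1$, then the set $\{f(x):|\nabla f(x)|\le\rho^{s-1}\}$ can be covered by $C\rho^{-m}$ intervals of length $\rho^s$.

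\begin{lemma}\label{lem:bias}
Let $f\in\cH$ and $\|q\|_{C^s}\le\Lambda$, and let $\rho>0$ be sufficiently small. There is a set $V\subset\R$, covered by $C\rho^{-d}$ intervals of length $\rho^s$, with the following property. If $\operatorname{dist}(y,V)\ge\rho^s$ and $\eta\le c\rho^s$, then
\[
\Bigl|\int_\Omega\psi\Bigl(\frac{f(x)-y}{\eta}\Bigr)q(x)\,dx\Bigr|\le\rho^{-C}\eta^s .
\]
\end{lemma}

\begin{proof}
For each closed face $F$ of $\Omega$, including $\Omega$ itself, put in $V$ the values of $f$ at the points of $F$ where the gradient of $f|_F$ has length at most $\rho^{s-1}$. Also put in $V$ the values at the vertices. Yomdin's theorem, applied to each face, gives the covering.

Let $r=c\rho^s$ with $c$ small. Take a smooth product partition of unity on $\R^d$ whose members $\chi$ are supported in cubes of side $2r$. Consider a member whose support contains a point of $\Omega$ with $|f-y|\le\eta$; the other members contribute nothing. Let $F$ be the face obtained by fixing every coordinate in which the support reaches $0$ or $1$ at that boundary value. The support contains a point $z\in F$, and $|f(z)-y|\le Cr<\rho^s$. Hence $f(z)\notin V$, and some coordinate $i$ that was not fixed has $|\partial_if(z)|\ge\rho^{s-1}/\sqrt d$. On the part of the support in $\Omega$, the derivative $\partial_if$ varies by at most $Cr^{\min(1,s-1)}=o(\rho^{s-1})$. So $|\partial_if|\ge c\rho^{s-1}$ there.

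Fix the other coordinates and substitute $t=f(x)$ for $x_i$. The integral in $x_i$ with weight $\chi$ becomes $\int\psi((t-y)/\eta)\,a(t)\,dt$, where $a$ is $\chi q/|\partial_if|$ written in the new variable. Since $\chi$ has compact support in $x_i\in(0,1)$, the function $a$ extends by zero to $\R$, with $C^{s-1}$ norm at most $\rho^{-C}$. Subtracting the Taylor polynomial of $a$ at $y$ and using the vanishing moments of $\psi$ bounds the integral by $\rho^{-C}\eta^s$. Now integrate over the other coordinates and sum over at most $Cr^{-d}$ members.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:inverse} and Corollary~\ref{cor:hybrid}}

We may assume $\gamma<1$. Put $\theta=\gamma d/(2s)$, and use cells of side $\ell$ with $M=N\ell^d\asymp N^\theta$. By Chernoff's bound, with probability at least $1-N^{-2}$ every cell contains at most $2\Lambda M$ units. We work on this event.

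For $f,g\in\cH$, a cell $B$ and a family $\cA$ of cells, define
\[
a_B=\sup_B|f-g|,\qquad
G_{\cA}(t)=\sum_{x_j\in\bigcup\cA}\bigl(\one\{f(x_j)\le t\}-\one\{g(x_j)\le t\}\bigr).
\]
Write $G$ when $\cA$ contains all cells, and write $W_1=W_1(\mu_f,\mu_g)$. The function $G$ is integer valued and $\int|G|=NW_1$. Therefore
\begin{equation}\label{eq:flux}
|\{G\ne0\}|\le NW_1 .
\end{equation}

We will sort the cells into a family $\cR$ whose values fill a small set and a family $\cS$ on which $f-g$ is small. The cost of doing so is
\[
\cost(\cR,\cS)=\Bigl|\bigcup_{B\in\cR}\bigl(f(B)\cup g(B)\bigr)\Bigr|+M\sum_{B\in\cS}a_B .
\]
The cost is subadditive under unions. The first lemma shows that the unsorted cells make a contribution to $G$ with few jumps, outside a small set. The second shows that, in a random population, this forces almost all of them to be sortable. Step functions are taken to be right-continuous.

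\begin{lemma}\label{lem:components}
Partition the cells into $\cR,\cS,\cA$, and let $\Phi=\cost(\cR,\cS)$.
\begin{enumerate}
\item[(i)] If $\cA\ne\emptyset$, there is a step function $Z$ with at most $2\cdot3^d\,\#\cA$ jumps such that $|\{G_{\cA}\ne Z\}|\le NW_1+C\Phi$.
\item[(ii)] If $\cA=\emptyset$, then $\|f-g\|_\infty\le2\Phi+W_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $E=\bigcup_{B\in\cR}(f(B)\cup g(B))$, and let $\Gamma$ range over the connected components of $\bigcup\cR$. The sets $f(\Gamma)$ and $g(\Gamma)$ are intervals contained in $E$. Unless $\Gamma=\Omega$, the component meets a cell of $\cS\cup\cA$. Each cell meets at most $3^d$ components. Write $G_\Gamma$ for the contribution of the cells in $\Gamma$.

(i) A unit in $B$ contributes to $G$ only on an interval of length at most $a_B$. Hence $|\{G_{\cS}\ne0\}|\le2\Lambda\Phi$.

Suppose that $\Gamma$ meets a cell $B\in\cS$. The gap between $f(\Gamma)$ and $g(\Gamma)$ has length at most $a_B$, and $G_\Gamma$ vanishes outside these two intervals and the gap. The total length of all such gaps is at most $3^d\Phi$.

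Every other component meets a cell of $\cA$, so there are at most $3^d\,\#\cA$ of them. If such a component contains $N_\Gamma$ units, then for $t\notin E$,
\[
G_\Gamma(t)=N_\Gamma\bigl(\one\{t\ge\min f(\Gamma)\}-\one\{t\ge\min g(\Gamma)\}\bigr).
\]
Let $-Z$ be the sum of these right-hand sides. Since $G_{\cA}=G-G_{\cS}-\sum_\Gamma G_\Gamma$, the claim follows from \eqref{eq:flux}.

(ii) On a cell of $\cS$ we have $|f-g|\le\Phi$. On a component that meets $B\in\cS$ we have $|f-g|\le|f(\Gamma)|+a_B+|g(\Gamma)|\le2\Phi$. If $\Gamma=\Omega$, the intervals $f(\Omega)$ and $g(\Omega)$ are at distance at most $W_1$, and $|f-g|\le2\Phi+W_1$.
\end{proof}

\begin{lemma}\label{lem:reduce}
With probability at least $1-N^{-2}$, the following holds for all $f,g\in\cH$, all families $\cA$ of $m\ge1$ cells, and all step functions $Z$ with at most $2\cdot3^dm$ jumps. Put $H=|\{G_{\cA}\ne Z\}|+N\ell^s$. Then $\cA$ has a partition into $\cR',\cS',\cA'$ with
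\[
\cost(\cR',\cS')\le CH\log N,\qquad \#\cA'\le\frac{Cm\log N}{M}.
\]
\end{lemma}

\begin{proof}
\emph{One configuration.}
Let $\mathcal W$ be the set of numbers $2^i\ell^s\le2$ with integer $i\ge0$. Fix $\cA$, a scale $w\in\mathcal W$, and two polynomials from $\cP_B$ for each $B\in\cA$. Denote the resulting piecewise polynomials by $p$ and $p'$. Let $\tilde G$ be $G_{\cA}$ with $p,p'$ in place of $f,g$.

By \eqref{eq:remez}, there is a constant $K$ such that $|p-p'|>w$ on at least three quarters of each cell in
\[
\cD_w=\{B\in\cA:\textstyle\sup_B|p-p'|\ge Kw\}.
\]
Define
\begin{equation}\label{eq:kappa}
\kappa_w=\min_{\cR\subset\cD_w}\Bigl\{\frac1w\Bigl|\bigcup_{B\in\cR}\bigl(p(B)\cup p'(B)\bigr)\Bigr|+M\,\#(\cD_w\setminus\cR)\Bigr\}.
\end{equation}
This number does not depend on the population.

Take a Poisson population. For $u\in[0,w)$, cut $\R$ into the bins $(u+bw,u+(b+1)w]$, $b\in\mathbb Z$. Each unit $x\in\bigcup\cA$ gives an edge from the bin of $p(x)$ to the bin of $p'(x)$. The increment of $\tilde G$ across a bin equals its out-degree minus its in-degree. Let $d_b$ and $\beta$ be as in Lemma~\ref{lem:graph}.

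We claim that $\kappa_w\le C\beta$. Let $U$ be the union of the bins with $d_b\ge1$, so that $|U|\le w\beta$. Let $\cR$ consist of the cells $B\in\cD_w$ such that each of $p$ and $p'$ maps at least half of $B$ into $U$. By Lemma~\ref{lem:range}, the first term in \eqref{eq:kappa} is at most $C\beta$. In any other cell of $\cD_w$, a quarter of the volume produces edges that are not loops and have an end outside $U$. Each such cell contributes at least $M/(4\Lambda)$ to $\sum_{b:d_b<1}d_b$, and this sum is at most $\beta$. So the second term is also at most $C\beta$, and the claim follows.

Call $u$ good if $\tilde G$ has a nonzero increment across at least $c\kappa_w$ bins. By Lemma~\ref{lem:graph}, each $u$ is good with probability at least $1-e^{-c\kappa_w}$. By Fubini's theorem and Markov's inequality, the good offsets have measure at least $w/2$, except with probability $2e^{-c\kappa_w}$.

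A step function $Z$ as in the statement has a nonzero increment across at most $2\cdot3^dm$ bins. For good $u$, it therefore differs from $\tilde G$ at no fewer than $(c\kappa_w-2\cdot3^dm)/2$ points of $u+w\mathbb Z$. Integrating over $u$ gives, for all such $Z$ at once,
\[
|\{\tilde G\ne Z\}|\ge\tfrac w4\,(c\kappa_w-2\cdot3^dm).
\]

\emph{Union bound.}
There are at most $N^{Cm}$ configurations $(\cA,w,p,p')$ with $\#\cA=m$. Apply the last estimate to those with $\kappa_w\ge C_1m\log N$, where $C_1$ is large. Sum the failure probabilities over the configurations and over $m$, and transfer to the population of size $N$. With probability at least $1-N^{-2}$, every configuration and every such $Z$ satisfy
\begin{equation}\label{eq:kappabound}
\kappa_w\le C\bigl(|\{\tilde G\ne Z\}|/w+m\log N\bigr).
\end{equation}

\emph{The partition.}
Now take $f,g,\cA,Z$ as in the statement. If $H\ge2$, choose $\cR'=\cA$; this works because all values lie in $[-1,1]$. Otherwise, let $p,p'$ be approximants of $f,g$. Each of the at most $2N$ values moves by at most $C\ell^s$, so $|\{\tilde G\ne Z\}|\le CH$.

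Let $w_0$ be the largest element of $\mathcal W$ not exceeding $H/(m\log N)$. It exists because $H\ge N\ell^s$ and $m\le N/M$. For $w\le w_0$, \eqref{eq:kappabound} gives $w\kappa_w\le CH$. Let $\cR_w$ attain the minimum in \eqref{eq:kappa}, and set
\[
\cR'=\bigcup_{w\le w_0}\cR_w,\qquad \cA'=\cD_{w_0}\setminus\cR',\qquad \cS'=\cA\setminus(\cR'\cup\cA').
\]
Then $M\,\#\cA'\le\kappa_{w_0}\le CH/w_0\le Cm\log N$.

There are $O(\log N)$ scales. The ranges of $p$ and $p'$ on $\cR'$ therefore have total measure at most $CH\log N$. Passing to $f$ and $g$ adds at most $C\ell^s$ per cell, and so at most $CH$ in all.

A cell of $\cS'$ that is not in $\cD_{\ell^s}$ has $a_B\le C\ell^s$. Such cells contribute at most $CN\ell^s\le CH$ to the cost. Any other cell of $\cS'$ lies in $\cD_w\setminus\cD_{2w}$ for some $w<w_0$. It then has $a_B\le Cw$ and belongs to $\cD_w\setminus\cR_w$. For each $w$, these cells contribute at most $Cw\kappa_w\le CH$. Summing over the scales proves the lemma.
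\end{proof}

\emph{Conclusion.}
Start with all cells in $\cA$ and with $\Phi=0$. While $\cA\ne\emptyset$, apply Lemma~\ref{lem:components}(i) and then Lemma~\ref{lem:reduce}. Add $\cR'$ to $\cR$, add $\cS'$ to $\cS$, and replace $\cA$ by $\cA'$. Each round multiplies $\#\cA$ by at most $N^{-\theta/2}$. It multiplies $\Phi+NW_1+N\ell^s$ by at most $C\log N$. After at most $2/\theta+1$ rounds, $\cA$ is empty. Lemma~\ref{lem:components}(ii) then gives
\[
\|f-g\|_\infty\le(C\log N)^{2/\theta+1}\,(NW_1+N\ell^s).
\]
Since $N\ell^s\asymp N^{1-s/d+\gamma/2}$, the theorem follows.

For the corollary, compare the hybrid loss at $\hat f^{\mathrm H}$ with its value $\|f-\tilde f\|_\infty\le2$ at $f$. This gives $\|\hat f^{\mathrm H}-\tilde f\|_\infty\le\|f-\tilde f\|_\infty$ and $W_1(\mu_{\hat f^{\mathrm H}},\mu_f)\le2N^{-s/d}$. The triangle inequality and the theorem give the two bounds. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

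For $s>d$, the upper bound follows from \eqref{eq:stone} and Corollary~\ref{cor:hybrid}. For $s\le d$, it follows from \eqref{eq:stone} and $R_n(Q)\le1$. For the lower bound, we show that a change in one corner of $\Omega$ can be offset exactly in the rest of the cube. Here $s>0$ is arbitrary.

\begin{lemma}\label{lem:hide}
There are constants $\lambda,c,C>0$ such that the following holds with probability at least $1-1/N$. Let
\[
0<\delta\le\delta_N:=c\min\{1,\;N^{1-s/d}(\log N)^{-C}\}.
\]
Let $v$ be supported in $[0,\lambda]^d$, with $0\le v\le\delta$ and $\|v\|_{C^s}\le1/2$. Then there are $f,g\in\cH$ with values in $[0,\delta]$ such that $\mu_f=\mu_g$, $g-f=v$ on $[0,\lambda]^d$, and
\[
\int_\Omega(f-g)^2\,dx\le C\delta\Bigl(\int v\,dQ+\int v\,dx\Bigr).
\]
\end{lemma}

\begin{proof}
\emph{Nested cubes.}
Let $\lambda$ be small and put $\lambda_j=\lambda/(j+1)^2$. The cube of level $0$ is $[\lambda,1]^d$. The core of a cube of level $j$ is the concentric cube whose side is smaller by the factor $1-\lambda_j$. The cubes of level $j+1$ are obtained by cutting each core into $2^d$ equal cubes. For small $\lambda$, the sides at level $j$ lie between $2^{-j-1}$ and $2^{-j}$. Stop at a level $J$ with $M:=N2^{-Jd}\asymp(\log N)^4$, and call the cubes of level $J$ leaves.

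Put $r=2^{-J}M^{-2}$. Call a unit \emph{free} if the ball of radius $2r$ around it lies in the core of a leaf and contains no other unit. Call all other units \emph{bound}. Attach each bound unit in $[\lambda,1]^d$ to the smallest cube containing it.

With probability at least $1-1/N$, every cube $D$ of every level $j$ satisfies
\begin{equation}\label{eq:counts}
cN2^{-jd}\le\#\{\text{units in }D\}\le CN2^{-jd},\qquad
\#\{\text{units attached to }D\}\le C\lambda_jN2^{-jd},
\end{equation}
and at most $C\lambda N$ units lie outside $[\lambda,1]^d$. The constants here do not depend on $\lambda$.

To see this, note that $\lambda_jN2^{-jd}\ge c\lambda(\log N)^2$. Chernoff's bound therefore controls the number of units in each cube, in the part of each cube outside its core, and within $2r$ of the boundary of the core of each leaf. It remains to count close pairs in a leaf. Condition on the leaf having at most $CM$ units, and reveal them one at a time. Each falls within $2r$ of an earlier one with conditional probability at most $CM(2^Jr)^d\le C/M$. This happens more than $\log N$ times with probability smaller than every power of $N$. Otherwise at most $2\log N$ units of the leaf have a neighbor in the leaf within $2r$: in the graph of close pairs, a component with $t\ge2$ units has at least $ct$ units with an earlier neighbor, after adjusting the constant $2$ to one depending on $d$. Indeed, units with no earlier neighbor are $2r$-separated, so each unit is adjacent to boundedly many of them. Since $\log N=o(\lambda_JM)$, this proves \eqref{eq:counts}.

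Summing over descendants shows that a cube of level $j$ contains at most $C\lambda N2^{-jd}$ bound units. So for small $\lambda$ it contains at least $cN2^{-jd}$ free units, and the total number $m$ of free units is at least $3N/4$. Number the free units $1,\dots,m$ so that those in any cube are consecutive.

\emph{Interpolation.}
For each cube $D$ of level $j$, take a smooth $\chi_D$ with values in $[0,1]$, supported inside $D$ and equal to one on its core. Its derivatives of order $i$ can be taken to be $O((2^j/\lambda_j)^i)$. For each free unit $i$, take a smooth $\chi_i$ with values in $[0,1]$, equal to one at the unit and supported in the open ball of radius $r$ around it, obtained by rescaling a fixed function.

For $h\in\R^m$, let $\bar h_D$ be the average of $h$ over the free units in $D$. Write $D^+$ for the parent of $D$, with $\bar h_{D^+}=0$ at level $0$. Write $D(i)$ for the leaf containing unit $i$. Define
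\[
\cE h=\sum_D(\bar h_D-\bar h_{D^+})\chi_D+\sum_{i=1}^m(h_i-\bar h_{D(i)})\chi_i .
\]
The sum telescopes. In the ball around free unit $i$, the value $\cE h$ is a convex combination of $h_i$ and $\bar h_{D(i)}$, and at the unit it equals $h_i$. At any other point of $[\lambda,1]^d$, it is a convex combination of $\bar h_D$ and $\bar h_{D^+}$, where $D$ is the smallest cube containing the point. Outside $[\lambda,1]^d$ it vanishes.

At level $j$ we have $\sum_D(|\bar h_D|+|\bar h_{D^+}|)\le C\|h\|_1/(N2^{-jd})$. By \eqref{eq:counts}, for small $\lambda$,
\begin{equation}\label{eq:contract}
\sum_{x\text{ bound}}|\cE h(x)|\le C\sum_j\lambda_j\|h\|_1\le\tfrac12\|h\|_1 .
\end{equation}
We now fix $\lambda$ and let constants depend on it. The same calculation with volumes in place of counts, together with $r^d\le1/N$, gives
\begin{equation}\label{eq:lone}
\int_\Omega|\cE h|\,dx\le C\|h\|_1/N .
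\end{equation}

Let $\mathcal K$ be the compact convex set of nondecreasing $h\in[0,\delta]^m$ with increments at most $4\delta/N$. For $h\in\mathcal K$, the numbering and \eqref{eq:counts} give $|\bar h_D-\bar h_{D^+}|\le C\delta2^{-jd}$ at level $j$, and $|h_i-\bar h_{D(i)}|\le C\delta2^{-Jd}$. Terms of the same level have disjoint supports, so
\[
\|\cE h\|_{C^s}\le C\delta\Bigl(\sum_{j\le J}2^{j(s-d)}(j+1)^{2s}+2^{J(s-d)}M^{2s}\Bigr).
\]
The bracket is bounded if $s<d$. It is at most $N^{s/d-1}(\log N)^C$ if $s\ge d$. With a suitable choice of the constants in $\delta_N$, we obtain $\|\cE h\|_{C^s}\le1/2$.

\emph{Exact matching.}
Let $\Xi$ be a list of $2m-N\ge N/2$ equally spaced numbers from $0$ to $\delta$. Given $(h,h')\in\mathcal K^2$, put
\[
f=\cE h,\qquad g=\cE h'+v .
\]
Both functions belong to $\cH$ and take values in $[0,\delta]$. Let $f_*$ and $g_*$ be the lists of their values at the $N-m$ bound units. Consider the map
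\[
(h,h')\longmapsto\bigl(\operatorname{sort}(\Xi,g_*),\ \operatorname{sort}(\Xi,f_*)\bigr),
\]
where the two lists in each argument are concatenated. Each sorted list has length $m$. Its increments are at most $4\delta/N$ because it contains $\Xi$. So this is a continuous map of $\mathcal K^2$ into itself, and by Brouwer's theorem it has a fixed point.

At the fixed point, the values of $f$ on the population are $(\Xi,g_*,f_*)$ up to order, and those of $g$ are $(\Xi,f_*,g_*)$. Hence $\mu_f=\mu_g$. Sorting does not increase $\ell^1$ distance, so \eqref{eq:contract} gives
\[
\|h-h'\|_1\le\|f_*-g_*\|_1\le\tfrac12\|h-h'\|_1+N\int v\,dQ .
\]
By \eqref{eq:lone}, $\int|f-g|\,dx\le C\int v\,dQ+\int v\,dx$. The lemma follows because $|f-g|\le\delta$.
\end{proof}

\emph{Conclusion.}
Take $\delta=c\min\{r_n,\delta_N\}$ with $c$ small. The cube $[0,\lambda]^d$ contains at least $c\delta^{-d/s}$ disjoint cubes of side $C\delta^{1/s}$. Each supports a nonnegative bump of height $\delta$ and $C^s$ norm at most $1/2$. Let $v$ be the bump in the cube of least $Q$-mass. Then $\int v\,dQ+\int v\,dx\le C\delta^{1+d/s}$.

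Lemma~\ref{lem:hide} gives $f,g\in\cH$ with identical target marginals and $\|f-g\|_\infty\ge\delta$. The Kullback--Leibler divergence between the two laws of the source sample is at most
\[
\frac{\Lambda n}{2\sigma^2}\int(f-g)^2\,dx\le Cn\delta^{2+d/s}\le\frac18 .
\]
By Pinsker's inequality, their total variation distance is at most $1/4$. Every estimator therefore has error at least $\delta/2$, with probability at least $3/8$, under one of the two functions. This proves the lower bound.

For the last assertion, take $\delta=c\,\delta_N$ and let $v$ equal $\delta$ on $[\lambda/4,3\lambda/4]^d$. With probability at least $1-1/N$, this cube has $Q$-mass at least $c$. Then $\|f-g\|_{L^2(Q)}\ge c\delta$, and for $n=0$ the two functions give identical data. \qed

\subsection{Proof of Proposition~\ref{prop:cali}}

Fix distinct interior points $z,z'$ of $\Omega$, and let $\delta=cr_n$ with $c$ small. Let $f\in\cH$ be the difference of two disjoint bumps of height $\delta$ and width $C\delta^{1/s}$, with $f(z)=\delta$ and $f(z')=-\delta$. As above, the laws of the source sample under $f$ and $-f$ are within $1/4$ in total variation. Hence
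\[
\Prob_f\bigl(\hat g(z)\le\hat g(z')\bigr)+\Prob_{-f}\bigl(\hat g(z)>\hat g(z')\bigr)\ge\tfrac34 .
\]
On the first event, every nondecreasing $\varphi$ has $\varphi(\hat g(z))\le\varphi(\hat g(z'))$, so $\|\varphi\circ\hat g-f\|_\infty\ge\delta$. On the second event, the same conclusion holds with $-f$ in place of $f$. \qed

\subsection{Proof of Theorem~\ref{thm:noisy}}

Expectations in this proof refer to the Poisson process $\xi$ of marked points $(x_j,y_j)$. Let $(X,Y)$ be an additional independent unit with $X\sim q$. For a given offset, bin $b$ is the interval $[(u+b)\eta,(u+b+1)\eta)$, which contains the support of $\psi_b$. Note that $\tau\ge2$ and $\sigma\le\ell^s$. Until $A$ is fixed below, constants do not depend on it.

\emph{Concentration.}
Fix $(B,p,u)$. Let $\xi_b$ be the restriction of $\xi$ to the points whose response is in bin $b$. These processes are independent, and $S_b$ is a function of $\xi_b$. We have
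\[
T=\sum_{b,b'}\clip(S_{b'})D_{b,b'},\qquad
D_{b,b'}=\int\one_B(x)\,\psi_{b'}(p(x))\,d(\xi_b-\E\xi_b).
\]
Only finitely many $b'$ contribute, and the remaining bins may be merged into two half-lines. Put $\nu_b=N\Prob(X\in B,\ Y\in\text{bin }b)$, so that $\sum_b\nu_b\le\Lambda M$. Let $\phi(t)=e^{|t|}-1-|t|$.

Consider the part of $T$ with $b'<b$, and reveal the $\xi_b$ in increasing order. Given the past, the terms with first index $b$ form a compensated Poisson integral. Its integrand is bounded by $\tau$ and supported on a set of intensity $\nu_b$. The moment generating function of this part at $t$ is therefore at most $\exp\{\Lambda M\phi(t\tau)\}$. Revealing in decreasing order gives the same bound for the part with $b'>b$. Both parts have mean zero.

The diagonal terms are independent. By symmetrization, their centered sum has moment generating function at most
\[
\prod_b\E\cosh\bigl(2t\clip(S_b)D_{b,b}\bigr)\le\prod_b\E\cosh(2t\tau D_{b,b})\le\exp\{\Lambda M\phi(2t\tau)\}.
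\]
Apply Chernoff's bound to the three parts, take a union bound over the $N^C$ triples, and transfer to the population of size $N$. For $A$ large, with probability at least $1-N^{-2}$, every triple satisfies
\begin{equation}\label{eq:conc}
|T-\E T|\le C\tau\bigl(\sqrt{M\log N}+\log N\bigr)\le CM/A\le c_0M/2 .
\end{equation}
Below we use only $|T-\E T|\le c_0M$, which leaves room for the quadrature error.

\emph{The mean.}
Mecke's formula \citep[Theorem~4.1]{last2017} states that $\E\sum_{z\in\xi}F(z,\xi)=N\,\E F((X,Y),\xi+\delta_{(X,Y)})$ for bounded $F$. It gives
\[
\E T=N\,\E\Bigl[\one_B(X)\sum_b\psi_b(p(X))\bigl\{\clip(S_b+\psi_b(Y))-\clip(S_b)\bigr\}\Bigr].
\]
The term in braces equals $w_b\psi_b(Y)$, where $w_b\in[0,1]$ and $w_b=1$ if $|S_b|\le\tau-1$. The $\psi_b$ have disjoint supports and Lipschitz constants $C/\eta$. Hence
\begin{align}
\E T&\le N\,\Prob\bigl(X\in B,\ |p(X)-Y|\le\eta\bigr),\label{eq:upper}\\
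\E T&\ge N\int_B\sum_b\Prob(|S_b|\le\tau-1)\,\psi_b(f(x))^2q(x)\,dx-CM\,\frac{\sup_B|p-f|+\sigma}{\eta}.\label{eq:lower}
\end{align}

\emph{Cells that are accepted.}
Call a bin bad if $\E S_b^2>\tau^2/8$. Let $E$ be the union of the bad bins over all offsets. If a bin is not bad, Markov's inequality gives $\Prob(|S_b|\le\tau-1)\ge1/2$.

Suppose that $f\notin E$ on at least half of $B$, and let $p$ be an approximant of $f$. Every real $y$ has $|\psi_b(y)|\ge1/2$ for some offset and some $b$. Averaging over the offsets shows that, for one of them, the first term in \eqref{eq:lower} is at least $M/(16L\Lambda)=4c_0M$. The second term is at most $CM/A$. Fix $A$ so large that this is at most $c_0M$ and \eqref{eq:conc} holds. Then $T\ge2c_0M$, so $B$ is accepted.

\emph{Accuracy on accepted cells.}
If $T(B,p,u)\ge2c_0M$, then $\E T\ge c_0M$. By \eqref{eq:upper} and a Gaussian tail bound, $|p-f|\le\eta+C\sigma$ on a subset of $B$ of volume at least $c|B|$. Apply \eqref{eq:remez} to the difference between $p$ and an approximant of $f$. This gives $\sup_B|p-f|\le C\ell^s$.

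\emph{Accuracy elsewhere.}
Let $\Omega'$ be the union of the cells that are not accepted. In each of them, $f\in E$ on more than half of the cell. On that part, the approximant takes values in the $C\ell^s$-neighborhood of $E$. This neighborhood has measure at most $C|E|$, since $E$ is a union of intervals of length $\eta$. Lemma~\ref{lem:range}, with an allowance of $C\ell^s$ for each of the $\ell^{-d}$ cells, gives
\[
|f(\Omega')|\le C\bigl(|E|+\ell^{s-d}\bigr).
\]
Let $x$ lie outside the accepted cells, and let $x^*$ be a nearest point of those cells. The segment from $x$ to $x^*$ lies in $\Omega'$, so $|f(x)-f(x^*)|\le|f(\Omega')|$. If no cell is accepted, then $\Omega'=\Omega$, and the mean of the noise is at most $\sigma$ in absolute value except with probability $2e^{-N/2}$. In both cases,
\begin{equation}\label{eq:final}
\|\hat f^{\mathrm C}-f\|_\infty\le C\bigl(|E|+\ell^{s-d}\bigr).
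\end{equation}

\emph{The measure of the bad set.}
Let $\pi_b$ be the probability that $Y$ lies in bin $b$. Then
\[
\E S_b^2=\bigl(N\E\psi_b(Y)\bigr)^2+N\E\psi_b(Y)^2\le(N\pi_b)^2+N\pi_b .
\]
Suppose that $\alpha\ge s/d$, so that $\ell^d\asymp(\log N)/N$. A bad bin has $N\pi_b\ge c$, so each offset has at most $CN$ bad bins. Hence $|E|\le CN\eta$, and \eqref{eq:final} gives the first bound of the theorem.

Suppose that $\alpha<s/d$, so that $\ell^s\asymp N^{-\alpha}$. The bins with $N\pi_b>\tau^2/16$ have total length at most $C\eta N/\tau^2\le C\ell^{s-d}\log N$. Any other bad bin has $N|\E\psi_b(Y)|>\tau/4$.

Apply Lemma~\ref{lem:bias} with $\rho=N^{-\theta}$, where $0<\theta<\alpha/s$. Consider a bin at distance at least $2\rho^s$ from $V$. The noise exceeds $\rho^s$ in absolute value with probability smaller than every power of $N$. Conditioning on the noise therefore gives
\[
N|\E\psi_b(Y)|\le CN^{1-\alpha s+C\theta},\qquad\text{while}\qquad
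\tau\asymp N^{1/2-\alpha d/(2s)}(\log N)^{-1/2}.
\]
The condition $\alpha>s/(2s^2-d)$ says exactly that $1-\alpha s<1/2-\alpha d/(2s)$. So for small $\theta$, such a bin has $N|\E\psi_b(Y)|\le\tau/4$. The bins within distance $2\rho^s$ of $V$ have total length at most $C\rho^{s-d}$. Thus $|E|\le C(\ell^{s-d}\log N+\rho^{s-d})$. Since $s>d$, \eqref{eq:final} gives the second bound. \qed

\subsection{Proof of Proposition~\ref{prop:noise}}

Choose an integer $K\asymp N^\beta$ with $2\alpha<\beta<1/(2s+3)$. Let $\chi_0,\dots,\chi_K$ be a smooth partition of unity on $[0,1]$, made of rescaled translates of one function, with $\chi_m$ supported within $1/K$ of $m/K$. Let $g_0,\dots,g_K$ be i.i.d.\ with density $\cos^2(\pi t/2)$ on $[-1,1]$, independent of the population. This density has finite Fisher information. Put
\[
\zeta=K^{-s-1}\sum_mg_m\chi_m,\qquad \varphi(t)=t/4+\zeta(t).
\]
Then $\|\zeta\|_{C^s}\le C/K$ and $\|\zeta'\|_\infty\le CK^{-s}$. Write $x^{(1)}$ for the first coordinate of $x$. We compare the two priors $f^+(x)=\varphi(x^{(1)})$ and $f^-(x)=\varphi(1-x^{(1)})$. For large $N$ both are supported in $\cH$, and their supports are more than $1/5$ apart in sup norm. It is enough to show that the two laws of the data are at total variation distance $o(1)$.

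Under the first prior, let $u_1<\dots<u_N$ be the ordered values of $x_j^{(1)}$. Under the second, use the ordered values of $1-x_j^{(1)}$. In both cases the data are a function of the population and of $Z_i=\varphi(u_i)+\varepsilon_i$, $1\le i\le N$, where the noise has been relabeled.

Put $t_i=i/(N+1)$ and $e_i=u_i-t_i$. For uniform order statistics, $\E e_i^2\le1/N$ and $\E(e_i-e_{i'})^2\le|i-i'|/N^2$. Let $i(m)$ be an index for which $t_i$ is nearest to $m/K$, and let $\bar e=\sum_me_{i(m)}\chi_m$. Then
\[
Z_i=t_i/4+(\zeta+\bar e/4)(t_i)+\Delta_i+\varepsilon_i,\qquad
\Delta_i=\tfrac14\bigl(e_i-\bar e(t_i)\bigr)+\zeta(u_i)-\zeta(t_i),
\]
and $\E\sum_i\Delta_i^2\le C/K+CK^{-2s}\le C/K$.

Removing the $\Delta_i$ shifts the mean of the Gaussian noise. This changes the joint law of the population and $Z$ by at most $C/(\sigma\sqrt K)=o(1)$ in total variation. Removing $\bar e/4$ then amounts to shifting each $g_m$ by $K^{s+1}e_{i(m)}/4$. Given the population, the squared Hellinger distance of this shift is at most $CK^{2s+2}\sum_me_{i(m)}^2$, which has expectation at most $CK^{2s+3}/N=o(1)$.

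What remains is $Z_i=t_i/4+\zeta(t_i)+\varepsilon_i$. This vector is independent of the population and has the same law under both priors. \qed

\end{document}
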